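# When does parametric insurance beat a capped indemnity? A necessary and sufficient condition for heavy-tailed losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when a contract that mixes index-based and traditional settlement is better than a capped indemnity for a loss of Pareto type. Contracts are compared through the ratio of compensation to loss, and the dependence between the loss and the covariates is arbitrary. We prove that one criterion, the logarithm, decides the comparison for all the others. If some hybrid contract improves on the cap for the logarithmic criterion, then some hybrid contract costs less than the cap and has a stochastically larger ratio. This gives an explicit necessary and sufficient condition, which fails for lighter tails such as the lognormal. We then study high limits. When the expected loss is infinite, we characterize the covariates that can save a fixed share of the premium. We also show that a conditional Pareto approximation of the tail holds if and only if the covariates are asymptotically worthless for setting the payment. In the usual tail index regression models, no hybrid contract beats a high enough cap for all criteria, however low the loading of the index part.

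**Short title:** Parametric insurance versus a capped indemnity.

## 1 Introduction

The usual response of an insurer to a heavy-tailed risk is a policy limit. Parametric insurance offers another one. Its payments are computed from covariates observed just after the event, so they carry a lower loading, but the policyholder bears basis risk. Whether the lower cost is worth the basis risk is the first question to ask about any such product.

Lopez and Nkameni (2025a), hereafter LN, study a contract that indemnifies moderate claims and settles large ones by an index. They evaluate a compensation $X$ of a loss $Y$, sold at price $\pi$, by

$$E\left[L\left(\frac XY-f(\pi)\right)\right],\tag{1.1}$$

where $L$ and $f$ are non-decreasing. They calibrate the index through a covariate-dependent tail index, and find numerically that their contract outperforms a capped indemnity. Their work leaves three questions open:

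- For which joint distributions of the loss and the covariates is the cap outperformed?
- Can this be decided without knowing $L$ and $f$?
- How should the trigger be built?

We answer these questions. Say that a hybrid contract *beats* the cap if it is cheaper and its ratio $X/Y$ is stochastically larger. It is then at least as good for every $L$ and $f$. Our main result, Theorem 3.1, states that the cap can be beaten if and only if it can be improved for $L=\log$, which reduces to an explicit inequality.

The reason is that a heavy tail can absorb basis risk. Under a cap, shortfalls of every depth already occur, with polynomially decaying probabilities. Those created by an index can therefore be offset in distribution by slightly changing the indemnity paid on other claims. The marginal cost of doing so is exactly logarithmic in the ratio.

The answer for high limits depends on how the covariates act. If they drive the scale of the loss, they can save a fixed share of the premium. If they only drive its tail index, as in the model of LN, they eventually save nothing.

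**Review of literature.**

Basis risk is studied by Doherty and Richter (2002) and Clarke (2016). Zhang (2024) blends the two kinds of insurance and assigns the index to small claims. Avanzi et al. (2025) compare them under budget and risk constraints. The closest comparison result is in Lopez and Nkameni (2025b). It is a sufficient condition for a hybrid contract to be preferred to full indemnity, under exponential utility and for losses with exponential moments. To our knowledge, no necessary and sufficient condition was available for heavy tails.

We use two ideas from finance. The expected ratio, truncated at one, is the success ratio of Föllmer and Leukert (1999). Seeking the cheapest payoff with a given distribution, and the utility for which it is optimal, goes back to Dybvig (1988); see also Bernard et al. (2014). In our problem the insurer must also choose, claim by claim, whether to observe the loss, in the spirit of Townsend (1979).

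On the extreme value side, Lopez and Thomas (2023) stress the role of tail dependence in basis risk. Yang (2025) shows that, in tail index regression, the covariates of large observations concentrate where the tail is heaviest. This is the mechanism behind the implication (b) ⇒ (a) of Theorem 4.2. For the converse part of that theorem we use a non-vanishing transform, as Jacobsen et al. (2009) do for inverse problems of regular variation.

**Structure of the paper.**

We proceed in four steps:

1. Section 2 defines the contracts and the way we compare them.
2. Section 3 gives the necessary and sufficient condition, a trigger, and the largest possible saving.
3. Section 4 determines which covariates remain useful at high thresholds.
4. Section 5 applies these results to three models.

The proofs are gathered in Section 7.

## 2 Hybrid covers and the capped indemnity

This section sets the framework. Contracts and prices are described in Section 2.1, and their comparison in Section 2.2.

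### 2.1 Contracts and prices

The loss is $Y\ge0$. The covariates $W$ take values in a Polish space, so their dimension is unrestricted. We write

$$S_Y(t)=\mathbb P(Y>t),\qquad S(t|w)=\mathbb P(Y>t\mid W=w),\qquad \mu(x|w)=\int_0^xS(t|w)\,dt .$$

Thus $\mu(x|w)=E[\min(Y,x)\mid W=w]$.

**Assumption 1.** $S_Y$ is regularly varying with index $-1/\gamma$, for some $\gamma>0$.

This assumption is in force throughout, except in Proposition 3.3. It concerns only the marginal law of $Y$, and it allows $E[Y]=\infty$.

Let $U$ be uniform on $[0,1]$ and independent of $(Y,W)$. It lets the insurer treat a random fraction of similar claims differently. A *hybrid contract* pays

$$X=G\,\mathbf 1_B+I\,\mathbf 1_{B^c}.$$

The trigger event $B$ and the index payment $G\ge0$ are functions of $(W,U)$. The indemnity $I\in[0,Y]$ is a function of $(Y,W,U)$. The contract of LN corresponds to $B=\{T(W)>s\}$, $G=s\phi(W)$ and $I=Y$.

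Let $\tau^i\le\tau^t$ be the loadings of index and traditional payments, and set $\kappa=(1+\tau^i)/(1+\tau^t)\in(0,1]$. In units of $1+\tau^t$, the price is

$$\pi(X)=\kappa E[G\mathbf 1_B]+E[I\mathbf 1_{B^c}].$$

The *cap* with limit $m>0$ pays $\min(Y,m)$ and costs $\pi_m=E[\min(Y,m)]$. It is the hybrid contract with $B=\emptyset$ and $I=\min(Y,m)$.

### 2.2 A comparison that needs no criterion

Let $R=\min(1,X/Y)$ and $R_m=\min(1,m/Y)$, both set to 1 when $Y=0$. We say that $X$ *covers as well as* the cap if $R$ dominates $R_m$ in the usual stochastic order. Equivalently,

$$\mathbb P(mY>tX)\le S_Y(t)\qquad\text{for all }t\ge m.\tag{2.1}$$

Since $R_m\le 1$, truncating $X/Y$ at 1 does not affect this definition.

The contract *beats* the cap if (2.1) holds and $\pi(X)<\pi_m$. In that case (1.1) is at least as large for $X$ as for the cap, whatever $L$ and $f$. The largest saving is

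$$D(m)=\sup\{\pi_m-\pi(X):\ X\text{ is a hybrid contract satisfying (2.1)}\}\ \ge0 .$$

We write $D_\varepsilon(m)$ for the same supremum restricted to $B\subset\{U\le\varepsilon\}$. This is the saving when only a fraction $\varepsilon$ of the policies is eligible for index settlement.

## 3 A necessary and sufficient condition

The main result is stated in Section 3.1. Section 3.2 derives a trigger from it, and Section 3.3 shows that the heavy tail is needed. Section 3.4 gives the exact value of $D(m)$.

### 3.1 The logarithm decides

For $x>0$, define

$$\Gamma_m(x,w)=\mu(m|w)-\kappa x-m\int_x^m\frac{S(t|w)}t\,dt,\tag{3.1}$$

where the integral is oriented. The first term is the indemnity that the insurer avoids by paying $x$ without assessing the loss. The second is the cost of that payment. The third will turn out to be the price of its basis risk. Since $\int_x^m(m/t-1)S(t|w)\,dt\ge0$ on either side of $m$,

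$$\Gamma_m(x,w)\le\mu(x|w)-\kappa x.\tag{3.2}$$

The function $\Gamma_m(\cdot,w)$ is concave, with right derivative $mS(x|w)/x-\kappa$. Let $\Gamma_m^*(w)$ be its supremum and let

$$x_m(w)=\inf\{x>0:\ mS(x|w)\le\kappa x\}\ \le m/\kappa .$$

If $x_m(w)>0$, the supremum is attained at $x_m(w)$. Otherwise $S(0|w)=0$ and $\Gamma^*_m(w)=0$. Finally, set

$$\Delta(m)=E\left[\max(\Gamma_m^*(W),0)\right].$$

**Assumption 2.** $S_Y$ is strictly decreasing on $[m,\infty)$.

In other words, the support of the loss has no gap above the limit.

**Theorem 3.1.** *Under Assumptions 1 and 2, the following statements are equivalent.*

*(a) Some hybrid contract beats the cap.*

*(b) Some hybrid contract satisfies $\pi(X)\le\pi_m$ and $E[\log R]\ge E[\log R_m]$, with at least one inequality strict.*

*(c) $\mathbb P(\Gamma_m^*(W)>0)>0$.*

*Moreover,*

$$D(m)\le\Delta(m)\qquad\text{and}\qquad\lim_{\varepsilon\downarrow0}\frac{D_\varepsilon(m)}{\varepsilon}=\Delta(m).$$

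The proof is given in Sections 7.1 to 7.3. Statement (a) involves all criteria at once, while (b) involves only one. Requiring an improvement for all concave criteria, or for any other family of non-decreasing criteria that contains the logarithm, therefore leads to the same condition (c). The limit shows that $\Delta(m)$ is exactly the marginal value of index settlement. By (3.2), this value is zero when $\kappa=1$.

The proof is constructive. A fraction of the claims with $\Gamma^*_m(W)>0$ receive $x_m(W)$. The other claims receive the capped indemnity, multiplied in some cases by a factor that can be taken arbitrarily close to 1. This factor is not monotone in $Y$. The next section gives a simpler contract, under a stronger condition.

### 3.2 A trigger for all thresholds

Define the score

$$T(w)=\sup\{x>0:\ \mu(x|w)>\kappa x\},\qquad\sup\emptyset=0 .$$

It is the largest amount that is cheaper to pay outright than to use as a limit of indemnity. Since $\mu(x|w)/x$ is continuous and non-increasing, $T(w)>m$ if and only if $\mu(m|w)>\kappa m$.

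**Proposition 3.2.** *The contract $\min(Y,m)\mathbf 1_{T(W)\le m}+m\mathbf 1_{T(W)>m}$ always pays at least as much as the cap, and it saves $E[(\mu(m|W)-\kappa m)_+]$. Conversely, if $T(W)\le m$ almost surely, no hybrid contract with $G\ge m$ on $B$ beats the cap.*

The payoff families of LN never pay less than the threshold once triggered. When index payments have such a floor at $m$, the cap can thus be beaten exactly when $\mathbb P(T(W)>m)>0$. The score $T$ does not depend on $m$, $L$ or $f$.

### 3.3 The role of the heavy tail

The equivalence in Theorem 3.1 fails for exponential, Weibull and lognormal losses.

**Proposition 3.3.** *Suppose that $Y$ is unbounded, $E[\log^+Y]<\infty$, $\mathbb P(0<Y<m)>0$, and*

$$\limsup_{t\to\infty}S_Y(t/2)/S_Y(t)=\infty .$$

*Then, for constant $W$ and $\kappa=\pi_m/m$, we have $\Delta(m)>0$ and $D(m)=0$.*

With such tails, the cap produces too few deep shortfalls to absorb those of the index.

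### 3.4 The largest saving

For a continuous non-decreasing function $L$ on $[0,1]$, let

$$v_L(W)=\max\left\{\sup_{x\ge0}E\big[L(\min(1,x/Y))-\kappa x\mid W\big],\ E\Big[\max_{0\le r\le1}(L(r)-rY)\ \Big|\ W\Big]\right\},$$

and $\Delta_L(m)=\pi_m-E[L(R_m)]+E[v_L(W)]$.

**Proposition 3.4.** *The supremum defining $D(m)$ is attained, and $D(m)=\inf_L\Delta_L(m)$.*

This follows from a standard minimax argument, given in Section 7.4. Theorem 3.1 says that the sign of this infimum over all criteria can be read from a single one.

## 4 The value of covariates at high thresholds

Covariates can serve two purposes: triggering the index payment and setting its amount. We treat them in Sections 4.1 and 4.2. We write $\mathbb P_s$ and $E_s$ for probability and expectation given $Y>s$.

### 4.1 Triggering the payment

Define

$$\chi(s)=E_s[S(s|W)]=\frac{E[S(s|W)^2]}{S_Y(s)} .$$

If $Y'$ is a conditionally independent copy of $Y$ given $W$, then $\chi(s)=\mathbb P(Y'>s\mid Y>s)$. It is a coefficient of tail dependence that requires no ordering of the covariates. A similar use of conditional copies underlies the dependence measure of Azadkia and Chatterjee (2021).

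**Theorem 4.1.** *For every $m$, we have $D(m)\ge(\chi(m)-\kappa)\,mS_Y(m)$. If $\gamma>1$, then:*

*(i) for fixed $\kappa$ and along any sequence $m\to\infty$, $D(m)/\pi_m\to0$ if and only if $\Delta(m)/\pi_m\to0$;*

*(ii) $D(m)/\pi_m\to0$ for every $\kappa\in(0,1]$ if and only if $\chi(s)\to0$.*

The proof is in Section 7.5. For $\gamma>1$, the logarithm thus also decides whether the saving is a non-negligible share of the premium. If $\chi(s)\to0$, no reduction of the loading achieves such a saving.

### 4.2 Setting the amount

We now give the insurer the ideal trigger $\{Y>s\}$ for free, and consider the contracts

$$Y\mathbf 1_{Y\le s}+s\phi(W)\mathbf 1_{Y>s},$$

where $\phi$ is any measurable function with values in a fixed interval $[b_0,b_1]\subset[0,\infty)$. Fixing the price amounts to fixing $b=E_s[\phi(W)]$. The term $f(\pi)$ is then a constant, which we absorb into $L$.

Call $L:[0,\infty)\to\mathbb R$ *admissible* if it is non-decreasing, concave, Lipschitz and not constant. The linear and exponential criteria of LN are admissible. For $b\in(b_0,b_1)$, the value of the covariates is

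$$V_s(L,b)=\sup_{E_s[\phi(W)]=b}E_s\left[L\left(\frac{s\phi(W)}Y\right)\right]-E_s\left[L\left(\frac{sb}Y\right)\right]\ \ge0 .$$

It is the gain per large claim over a flat payment of the same price.

**Theorem 4.2.** *The following statements, in which $s\to\infty$, are equivalent.*

*(a) For every $y>1$, $E_s\big|S(sy|W)/S(s|W)-y^{-1/\gamma}\big|\to0$.*

*(b) There are positive functions $\gamma_s(\cdot)$ such that, for every $y>1$,*
$$E_s\big|S(sy|W)/S(s|W)-y^{-1/\gamma_s(W)}\big|\to0 .$$

*(c) $V_s(L,b)\to0$ for every admissible $L$ and every $b$.*

*(d) $V_s(L,b)\to0$ for $L(r)=r$ and one value of $b$.*

*(e) $V_s(L,b)\to0$ for one admissible $L$ and all $b$ in an open interval on which $L$ is not of the form $c_1+c_2\log$ with $c_2>0$.*

*When they hold, $\chi(s)\to0$.*

The proof is in Section 7.6. Statement (b) is the conditional Pareto approximation. It follows from Assumption 1 of LN, and their approximate criterion is built on it. The theorem shows that this approximation is valid exactly when an optimized payment gains nothing, to first order, over a flat one. Once again, the conclusion does not depend on the criterion.

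## 5 Application to three models

By Theorem 4.2, three situations are possible at high thresholds. The covariates may be useful for neither purpose, for both, or for the amount only. We give a model for each.

### 5.1 Covariates acting on the tail index

**Corollary 5.1.** *Suppose that $\sup_wS(t|w)\to0$ as $t\to\infty$, and that $\inf_wS(t|w)>0$ for every $t$. Then, for every $\kappa\in(0,1]$, $D(m)=0$ for all large $m$.*

**Proof.** Choose $x_0>0$ such that $\mu(x|w)\le\kappa x$ for all $w$ and all $x\ge x_0$. By (3.2), $\Gamma_m(x,w)\le0$ for such $x$. For $x<x_0$ and $m\ge2x_0$,

$$\Gamma_m(x,w)\le x_0-\int_{x_0}^{2x_0}\left(\frac mt-1\right)S(t|w)\,dt\le x_0-(m\log2-x_0)\inf_wS(2x_0|w).$$

This is negative for large $m$. Hence $\Delta(m)=0$, and $D(m)=0$ by Lemma 7.1. ∎

Both hypotheses hold under Assumption 1 of LN when $\gamma(w)$ stays in a compact subset of $(0,\infty)$. This does not contradict their experiments, which use particular criteria and moderate thresholds. In addition, the trigger of their tornado study is a noisy version of $\mathbf 1_{Y>s}$, rather than a function of $W$.

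Their simulation design, $S(t|w)=t^{-1/\gamma(w)}$ for $t\ge1$, can be solved explicitly. Let $m\ge1$ and write $g=\gamma(w)$. Then $x_m(w)=(m/\kappa)^{g/(1+g)}$, and substitution in (3.1) gives

$$\Gamma^*_m(w)>0\iff\kappa<m^{-g}\left(\frac{\mu(m|w)+g\,m^{1-1/g}}{1+g}\right)^{1+g}.$$

The right-hand side is of order $m^{-g}$ if $g<1$, and $m^{-1/g}$ if $g>1$. For their range $g\in[0.2,0.7]$ and a high limit, it is largest where the tail is lightest. This favors the design of Zhang (2024), with the index assigned to the mildest claims.

### 5.2 Covariates acting on the scale

Let $Y=\sigma(W)\xi$, where $\xi\ge0$ is independent of $W$ and $p_0=\mathbb P(\xi>0)>0$. Suppose that $\sigma(W)$ has a regularly varying tail of index $-1/\gamma$, and that $\xi$ has a finite moment of some order above $1/\gamma$. By the lemma of Breiman (1965), $S_Y(t)\sim E[\xi^{1/\gamma}]\,\mathbb P(\sigma(W)>t)$.

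If $\kappa\ge p_0$, then $\mu(x|w)\le\kappa x$ for all $x$ and $w$, so no cap can be beaten. If $\kappa<p_0$, choose $v$ with $\kappa'=E[\min(1,v\xi)]>\kappa$. Proposition 3.2 gives

$$D(m)\ge(\kappa'-\kappa)\,m\,\mathbb P(\sigma(W)\ge vm).$$

Hence every cap can be beaten if and only if $\kappa<p_0$. When $\gamma>1$, the saving then remains a fixed share of the premium as $m\to\infty$.

### 5.3 A noisy measurement of the loss

Let $Y$ and $\zeta$ be independent, with survival functions $t^{-\alpha}$ and $t^{-\alpha'}$ on $[1,\infty)$, where $0<\alpha'<\alpha$. Let $W=Y\zeta$. Given $W=w$, the density of $Y$ is proportional to $y^{-(\alpha-\alpha')-1}$ on $[1,w]$. Thus $S(t|w)\le t^{-(\alpha-\alpha')}$, and $\chi(s)\to0$.

On the other hand, $\mathbb P_s(W\le2s)$ is a positive constant, and $S(2s|W)=0$ on this event. So statement (a) of Theorem 4.2 fails. These covariates are valuable for the amount, but they provide no trigger. Building the trigger is therefore the harder of the two tasks.

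## 6 Conclusion

We obtained a necessary and sufficient condition for index settlement to improve on a capped indemnity, for every version of the ratio criterion at once. It holds for any joint law of a Pareto-type loss and its covariates, under a mild support condition. At high limits, it shows that an index must anticipate the scale of the loss. Information on the tail index alone is not enough.

Some questions remain. The contract in Theorem 3.1 uses a lottery and a non-monotone indemnity. Proposition 3.2 avoids both, but its condition is necessary only when index payments are at least the limit. When the condition of Theorem 3.1 fails, a particular policyholder may still prefer another contract to the cap. Finally, we have worked with a known joint law, and the estimation of $T$ and $\Gamma^*_m$ is left for future work.

## 7 Appendix

Section 7.1 proves the upper bound on the saving, and Section 7.2 constructs a contract that absorbs basis risk. They are combined in Section 7.3. The remaining results are proved in Sections 7.4 to 7.6. For Karamata's theorem, we refer to Bingham et al. (1987).

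### 7.1 Upper bound

**Lemma 7.1.** *If $E[\log^+Y]<\infty$, every hybrid contract satisfies*

$$\pi_m-\pi(X)+m\big(E[\log R]-E[\log R_m]\big)\le E[\Gamma_m(G,W)\mathbf 1_B],$$

*where $\Gamma_m(0,w)$ denotes the limit at $0$. In particular, $D(m)\le\Delta(m)$ and $D_\varepsilon(m)\le\varepsilon\Delta(m)$.*

**Proof.** We may assume that $\pi(X)$ and $E[\log R]$ are finite. For $Y>0$, the function $i\mapsto m\log(i/Y)-i$ is maximal on $[0,Y]$ at $i=\min(Y,m)$. Hence, on $B^c$,

$$m\log R-I\le m\log R_m-\min(Y,m),$$

and this also holds when $Y=0$.

Next, $E[\log^+(Y/x)\mid W]=\int_x^\infty S(t|W)\,dt/t$. Since $B$ and $G$ are functions of $(W,U)$, we have on $B$

$$E\big[m\log R-\kappa G-m\log R_m+\min(Y,m)\mid W,U\big]=\Gamma_m(G,W).$$

Taking expectations and adding the two parts gives the inequality. The last claims follow because (2.1) implies $E[\log R]\ge E[\log R_m]$, and $U$ is independent of $W$. ∎

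### 7.2 Absorption of basis risk

**Lemma 7.2.** *Let $\eta\in(0,1]$ and $\delta\in(0,1/2]$, and define*

$$\varepsilon_0=\frac14\inf_{t\ge m}\frac{S_Y(t)-S_Y(te^{\delta^2})}{S_Y(\eta t/2)},\qquad\Lambda=S_Y(\eta m)+\int_{\eta m}^\infty\frac{S_Y(t)}t\,dt .$$

*For $0<\varepsilon\le\varepsilon_0$,*

$$D_\varepsilon(m)\ge\varepsilon\left\{\Delta(m)-\pi_{\eta m}-5\delta m\Lambda\right\}.$$

**Proof.**

**Step 1: index settlement.** Let

$$A=\{\Gamma_m^*(W)>0,\ x_m(W)\ge\eta m\},\qquad G=x_m(W),\qquad B=A\cap\{U\le\varepsilon\}.$$

By (3.2), $\Gamma_m^*(w)\le\mu(\eta m|w)$ whenever $x_m(w)<\eta m$. Hence

$$E[\Gamma^*_m(W)\mathbf 1_A]\ge\Delta(m)-\pi_{\eta m}.\tag{7.1}$$

Let $X_0$ pay $G$ on $B$ and $\min(Y,m)$ on $B^c$. For $t\ge m$, put

$$H_1(t)=\mathbb P(A,\ mY>tG),\qquad H_0(t)=\mathbb P(A,\ Y>t).$$

Both functions are non-increasing and at most $S_Y(\eta t)$. We have

$$\mathbb P(mY>tX_0)=S_Y(t)+\varepsilon H_1(t)-\varepsilon H_0(t),\tag{7.2}$$

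$$\pi_m-\pi(X_0)=\varepsilon E\big[(\mu(m|W)-\kappa G)\mathbf 1_A\big].\tag{7.3}$$

**Step 2: correction of the indemnity.** For $j\ge0$, let $t_j=me^{j\delta}$ and $J_j=(t_j,t_je^{\delta^2}]$. These intervals are disjoint. Inside $\{Y\in J_j,\ U>1/2\}$, use $U$ to choose two disjoint events $E_j^+$ and $E_j^-$ with

$$\mathbb P(E_j^+)=\varepsilon H_1(t_{j-1}),\qquad\mathbb P(E_j^-)=\varepsilon H_0(t_{j+1}),$$

and take $E_0^+=\emptyset$. This is possible because the two probabilities add up to at most

$$2\varepsilon S_Y(\eta t_j/2)\le\tfrac12\,\mathbb P(Y\in J_j).$$

Since $\varepsilon\le1/4$, all these events lie in $B^c$. Define

$$X=\frac{mY}{t_{j-1}}\ \text{ on }E_j^+,\qquad X=\frac{mY}{t_{j+1}}\ \text{ on }E_j^-,\qquad X=X_0\ \text{ elsewhere.}$$

The modified payments do not exceed $Y$, so $X$ is a hybrid contract.

**Step 3: verification of (2.1).** On $E_j^\pm$, the inequality $mY>tX_0$ reads $t<Y$.

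- On $E_j^+$ it becomes $t<t_{j-1}$. Its indicator never increases, and it drops from 1 to 0 for $t\in[t_{j-1},t_j)$.
- On $E_j^-$ it becomes $t<t_{j+1}$. Its indicator can change only for $t\in[t_j,t_{j+1})$.

For $t\in[t_j,t_{j+1})$, equation (7.2) therefore gives

$$\begin{aligned}\mathbb P(mY>tX)&\le\mathbb P(mY>tX_0)-\mathbb P(E_{j+1}^+)+\mathbb P(E_j^-)\\&=S_Y(t)+\varepsilon\{H_1(t)-H_1(t_j)\}+\varepsilon\{H_0(t_{j+1})-H_0(t)\}\ \le\ S_Y(t).\end{aligned}$$

**Step 4: cost of the correction.** On $E_j^+$, the payment rises by at most $m(e^{\delta+\delta^2}-1)\le m\delta(1+3\delta)$. On $E_j^-$, it falls by at least $m(1-e^{\delta^2-\delta})\ge m\delta(1-2\delta)$.

Let $h_k=\int_m^\infty H_k(t)\,dt/t$ for $k=0,1$. By monotonicity,

$$\delta\sum_{j\ge0}H_1(t_j)\le h_1+\delta H_1(m),\qquad\delta\sum_{j\ge1}H_0(t_j)\ge h_0-\delta H_0(m).$$

Moreover $h_k\le\int_{\eta m}^\infty S_Y(t)\,dt/t$ and $H_k(m)\le S_Y(\eta m)$. It follows that

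$$\pi(X)-\pi(X_0)\le\varepsilon m\,(h_1-h_0+5\delta\Lambda).$$

Finally,

$$h_1-h_0=E\big[\{\log^+(Y/G)-\log^+(Y/m)\}\mathbf 1_A\big]=E\left[\mathbf 1_A\int_G^m\frac{S(t|W)}t\,dt\right].$$

Together with (7.3) and (3.1), this yields

$$\pi_m-\pi(X)\ge\varepsilon\big\{E[\Gamma^*_m(W)\mathbf 1_A]-5\delta m\Lambda\big\},$$

and (7.1) completes the proof. ∎

### 7.3 Proofs of Theorem 3.1 and Propositions 3.2 and 3.3

**Proof of Theorem 3.1.** Assumption 1 gives $E[\log^+Y]<\infty$. Stochastic dominance gives (a) ⇒ (b). Lemma 7.1 gives (b) ⇒ (c) and the upper bounds.

We claim that $\varepsilon_0>0$ for all $\eta$ and $\delta$. As $t\to\infty$, the ratio defining $\varepsilon_0$ tends to

$$(1-e^{-\delta^2/\gamma})(\eta/2)^{1/\gamma}>0.\tag{7.4}$$

For $t$ in a bounded subset of $[m,\infty)$, the interval $(t,te^{\delta^2}]$ contains one of finitely many intervals $(me^{k\delta^2/2},me^{(k+1)\delta^2/2}]$, $k\ge0$. Each has positive probability by Assumption 2. This proves the claim.

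In Lemma 7.2, let $\varepsilon\to0$, then $\delta\to0$, then $\eta\to0$. We obtain $\liminf D_\varepsilon(m)/\varepsilon\ge\Delta(m)$, which proves the limit. Under (c) we have $\Delta(m)>0$, so $D_\varepsilon(m)>0$ for small $\varepsilon$. This is (a). ∎

**Proof of Proposition 3.2.** The first statement is a direct computation. If $T(w)\le m\le x$, then $\mu(x|w)\le\kappa x$, so $\Gamma_m(x,w)\le0$ by (3.2). Lemma 7.1 gives the converse. Only $E[\log^+Y]<\infty$ has been used. ∎

**Proof of Proposition 3.3.** Here $\Gamma_m$ vanishes at $x=m$. Its left derivative at that point is

$$\mathbb P(Y\ge m)-\kappa=-E[Y\mathbf 1_{Y<m}]/m<0 ,$$

so $\Delta(m)>0$.

For every $c\in(0,1)$, we have $\limsup S_Y(ct)/S_Y(t)=\infty$. Otherwise, iteration would bound $S_Y(t/2)/S_Y(t)$. Now $B$ and $G$ are independent of $Y$, so

$$\mathbb P(mY>tX)\ge\mathbb P(B,\ G\le cm)\,S_Y(ct).$$

Condition (2.1) therefore forces $G\ge m$ almost surely on $B$. Since $\mu(m|w)=\kappa m$, Proposition 3.2 gives $D(m)=0$. ∎

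### 7.4 Proof of Proposition 3.4

Let $\mathcal K=[0,\infty]\cup\{\dagger\}$, with $\dagger$ isolated. We describe a contract by a probability kernel $Q$ from $(w,y)$ to $(a,r)\in\mathcal K\times[0,1]$, under which $a$ is conditionally independent of $Y$ given $W$. If $a=\dagger$, the contract pays the indemnity $rY$. Otherwise it pays the index amount $a$. Every such kernel of finite price can be realized with $U$.

Kernels with values in a compact metric space form a compact convex set for the weak topology generated by bounded integrands that are measurable in $(w,y)$ and continuous in $(a,r)$ (Warga, 1972, Chapter IV). Conditional independence is the closed linear condition

$$E_Q\big[\psi(a)\{u(W,Y)-E[u(W,Y)\mid W]\}\big]=0$$

for all continuous $\psi$ and bounded measurable $u$. Our set $\mathcal Q$ of contracts is thus compact and convex.

Let $\pi^{(n)}(Q)$ be the price when the cost of each claim is truncated at $n$. The function

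$$F_n(Q,L)=\pi_m-\pi^{(n)}(Q)+E_Q[L(R)]-E[L(R_m)]$$

is continuous and affine in $Q$, and affine in $L$. Let $F$ be the same function with the untruncated price. Maximizing claim by claim, with a measurable choice of maximizers, gives $\sup_QF(Q,L)=\Delta_L(m)$. In particular, $D(m)\le d:=\inf_L\Delta_L(m)$.

Conversely, the minimax theorem of Fan (1953) gives

$$\max_Q\inf_LF_n=\inf_L\max_QF_n\ge d .$$

Since the functions $L$ form a cone, $\inf_LF_n(Q,L)$ equals $\pi_m-\pi^{(n)}(Q)$ if $Q$ satisfies (2.1), and $-\infty$ otherwise. The sets

$$\{Q\in\mathcal Q:\ \text{(2.1) holds and }\pi_m-\pi^{(n)}(Q)\ge d\}$$

are therefore non-empty, closed and decreasing in $n$. They have a common point. By monotone convergence, this contract saves at least $d$. ∎

### 7.5 Proof of Theorem 4.1

For $p\in[0,1]$, we have $(p-\kappa)_+\ge p^2-\kappa p$. Since $\mu(m|w)\ge mS(m|w)$, Proposition 3.2 gives

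$$D(m)\ge mE[(S(m|W)-\kappa)_+]\ge(\chi(m)-\kappa)\,mS_Y(m).$$

Now let $\gamma>1$. By Karamata's theorem,

$$\pi_m\sim\frac{mS_Y(m)}{1-1/\gamma},\qquad\frac{\pi_{\eta m}}{\pi_m}\to\eta^{1-1/\gamma},\qquad\int_m^\infty\frac{S_Y(t)}t\,dt\sim\gamma S_Y(m).$$

**(i)** One direction follows from $D\le\Delta$. For the other, suppose that $\Delta(m)\ge3\theta\pi_m$ along a subsequence, with $\theta>0$. Choose $\eta$ such that $\pi_{\eta m}\le\theta\pi_m$ for large $m$. For this $\eta$, the ratio $m\Lambda/\pi_m$ stays bounded, so we can choose $\delta$ such that $5\delta m\Lambda\le\theta\pi_m$ for large $m$. Lemma 7.2 gives $D(m)\ge\varepsilon_0\theta\pi_m$ along the subsequence. By (7.4), $\varepsilon_0$ has a positive limit as $m\to\infty$.

**(ii)** If $\limsup\chi>0$, the first inequality of the theorem shows that $D(m)/\pi_m$ does not tend to 0 for $\kappa<\limsup\chi$.

Conversely, suppose that $\chi(s)\to0$. Fix $\kappa$ and $\eta$, and put $s=\kappa\eta m/2$. Let $A$ be the event defined in Section 7.2. On $A$, inequality (3.2) and the monotonicity of $\mu(x|w)/x$ give

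$$\kappa\eta m<\mu(\eta m|W)\le s+\eta m\,S(s|W).$$

Thus $S(s|W)>\kappa/2$ on $A$, and $\mathbb P(A)\le4\kappa^{-2}\chi(s)S_Y(s)$. By (3.2), we also have $\Gamma_m^*\le m/\kappa$. Inequality (7.1) then yields

$$\Delta(m)\le\pi_{\eta m}+4\kappa^{-3}\chi(s)\,mS_Y(s).$$

Hence $\limsup\Delta(m)/\pi_m\le\eta^{1-1/\gamma}$, and $\eta$ is arbitrary. ∎

### 7.6 Proof of Theorem 4.2

Write $\alpha=1/\gamma$ and $\rho_s(y,w)=S(sy|w)/S(s|w)$, so that $E_s[\rho_s(y,W)]\to y^{-\alpha}$. Let $L'$ be the right derivative of $L$, and set

$$M_s(x,w)=E[L(sx/Y)\mid Y>s,\ W=w].$$

This function is concave in $x$. The implications (a) ⇒ (b), (c) ⇒ (d) and (c) ⇒ (e) are immediate.

**Step 1: (b) ⇒ (a).** Let $Z_s=e^{-1/\gamma_s(W)}$. Taking $y=e$ and $y=e^2$ in (b) gives $E_s[Z_s]\to e^{-\alpha}$ and $E_s[Z_s^2]\to e^{-2\alpha}$. Hence $Z_s\to e^{-\alpha}$ in $\mathbb P_s$-probability, and (a) follows.

**Step 2: (a) ⇒ (c), and (a) ⇒ $\chi\to0$.** We have

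$$M_s(x,w)=L(x)-\int_1^\infty\frac x{y^2}L'(x/y)\,\rho_s(y,w)\,dy .$$

Let $M(x)$ be the concave function obtained by replacing $\rho_s(y,w)$ with $y^{-\alpha}$. By (a) and dominated convergence,

$$E_s\Big[\sup_{x\le b_1}|M_s(x,W)-M(x)|\Big]\to0 .$$

Jensen's inequality gives $E_s[M(\phi(W))]\le M(b)$, which proves (c).

Next, $S(sy|w)^2\le S(s|w)\rho_s(y,w)^2$. Hence

$$E[S(sy|W)^2]\le S_Y(s)\,(y^{-2\alpha}+o(1)),$$

so $\limsup\chi\le y^{-\alpha}$ for every $y>1$.

It remains to derive (a) from (d) or (e). Let $\mathcal B$ be the point or the interval of values of $b$ given by the hypothesis.

**Step 3: a first order condition.** For $\operatorname{Re}\beta>0$, define

$$N_\beta(b)=\beta b^{-\beta}\int_0^br^\beta L'(r)\,dr,\qquad \lambda(b)=N_\alpha(b)/b .$$

Under $\mathbb P_s$, the ratio $Y/s$ converges to a Pareto law. As $L'$ is bounded and monotone, for $x>0$,

$$E_s[M_s'(x,W)]=E_s[(s/Y)L'(sx/Y)]\to \lambda(x).$$

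The function $\lambda$ is continuous.

Fix $b\in\mathcal B$, a small $\delta>0$ and a measurable set $C$ of covariate values. Consider the payoffs

$$\phi=b\pm\delta\{\mathbf 1_C-\mathbb P_s(W\in C)\},$$

which satisfy $E_s[\phi(W)]=b$. By concavity,

$$M_s(\phi,W)-M_s(b,W)\ge(\phi-b)M_s'(b,W)-\delta\{M'_s(b-\delta,W)-M'_s(b+\delta,W)\}.$$

Take expectations, choose the better sign, and use $V_s(L,b)\to0$. We get

$$\limsup_{s\to\infty}\ \sup_C\big|\operatorname{Cov}_s(\mathbf 1_C(W),M_s'(b,W))\big|\le \lambda(b-\delta)-\lambda(b+\delta).$$

Letting $\delta\to0$ gives

$$\sup_C\Big|E_s\big[\mathbf 1_C(W)\{(s/Y)L'(sb/Y)-\lambda(b)\}\big]\Big|\to0.\tag{7.5}$$

**Step 4: a convolution equation.** Suppose that (a) fails. Then there are $y_0>1$, $s_n\to\infty$ and sets $C_n$ such that

$$\big|\mathbb P_{s_n}(W\in C_n,\ Y>s_ny_0)-y_0^{-\alpha}\,\mathbb P_{s_n}(W\in C_n)\big|\tag{7.6}$$

stays bounded away from 0. For $h\in\mathbb R$, let

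$$u_n(h)=\mathbb P(W\in C_n,\ Y>s_ne^h)/S_Y(s_n).$$

By Helly's theorem, a subsequence converges pointwise to a function $u$. Assumption 1 gives $u(h)\le e^{-\alpha h}$ and $0\le u(h)-u(h')\le e^{-\alpha h}-e^{-\alpha h'}$ for $h<h'$. Hence

$$u(h)=\int_h^\infty\alpha e^{-\alpha z}q(z)\,dz\qquad\text{with }0\le q\le1 .$$

Apply (7.5) with $s=s_ne^h$ and $C=C_n$. The integrand is a bounded, almost everywhere continuous function of $\log(Y/s)$, so we may pass to the limit. For all $h\in\mathbb R$ and $b\in\mathcal B$,

$$\int_0^\infty k_b(z)\,q(z+h)\,dz=0,\qquad k_b(z)=e^{-\alpha z}\{e^{-z}L'(be^{-z})-\lambda(b)\}.\tag{7.7}$$

**Step 5: the only bounded solutions are constant.** For real $\omega$ and $\beta=\alpha+i\omega$,

$$\int_0^\infty k_b(z)e^{-i\omega z}\,dz=\frac{N_\beta(b)-N_\alpha(b)}{\beta b}.$$

We claim that these transforms, for $b\in\mathcal B$, have no common zero $\omega\ne0$.

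Under (d), $N_\beta(b)=b\beta/(\beta+1)$ is injective in $\beta$, and the claim holds.

Under (e), suppose that $N_\beta=N_\alpha=:N$ on $\mathcal B$ for some $\omega\neq0$. Almost everywhere, $bN_\beta'(b)=\beta\{bL'(b)-N_\beta(b)\}$, and likewise for $\alpha$. Since $\beta\ne\alpha$, this forces $bL'(b)=N(b)$ and $N'=0$ almost everywhere on $\mathcal B$. The constant $N$ is positive, because $L'>0$ near 0. So $L$ is logarithmic on $\mathcal B$, which (e) excludes.

We now use the following form of Wiener's Tauberian theorem (Rudin, 1991, Theorem 9.3). If a bounded function is annihilated by convolution with a family of integrable functions, then its Fourier transform is supported in the common zero set of their transforms. By (7.7), the transform of $q$ is supported in $\{0\}$. Thus $q$ is a bounded polynomial, that is, a constant.

Consequently $u(\log y_0)=y_0^{-\alpha}u(0)$. So (7.6) tends to 0 along the subsequence, a contradiction. ∎
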